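\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\GT}{\mathrm{GT}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\algK}{\mathcal{A}^{\mathrm{K}}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}
\newcommand{\Wf}{W_{\mathrm{first}}}
\newcommand{\Wl}{W_{\mathrm{last}}}

\title{Exactly optimal measurements for mixed state tomography}
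\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Keyl's measurement is exactly optimal for learning a Hilbert--Schmidt random mixed state, in expected trace distance and in expected fidelity, for every dimension, rank, and number of copies. Such results were previously known for pure states and for qubits. For inputs with an arbitrary spectrum, we prove that the basis returned by Keyl's measurement stochastically dominates the basis returned by any other measurement. It follows that the Pretty Good Measurement is the optimal proper algorithm for projector tomography at every accuracy and confidence, confirming a belief of Scharnhorst, Spilecki, and Wright. Finally, we show that the trace distance result does not extend to all unitarily invariant priors. Our main tool is a commutator inequality which forces the best measurement vector to be a highest weight vector.
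\end{abstract}

\section{Introduction}

A \emph{tomography algorithm} measures $n$ copies of an unknown mixed state $\rho\in\C^{d\times d}$ and returns an estimate $\widehat\rho$. The estimate is usually judged by the trace distance $\D_{\mathrm{tr}}(\rho,\widehat\rho)=\frac12\|\rho-\widehat\rho\|_1$, by the fidelity $\F(\rho,\widehat\rho)=\|\sqrt{\rho}\sqrt{\widehat\rho}\|_1$, or by the Bures distance $\D_{\mathrm B}=\sqrt{2(1-\F)}$. For states of rank $r$, error $\varepsilon$ in either distance can be achieved with $O(rd/\varepsilon^2)$ copies \cite{OW16,PSW25,PSTW25}. This is tight for Bures distance by work of Yuen \cite{Yue23}, and for trace distance by work of Scharnhorst, Spilecki, and Wright \cite{SSW25}.

These bounds do not say which measurement to perform. Several different measurements meet them up to constant or logarithmic factors \cite{Key06,HHJ16,PSTW25}, and \cite{SSW25} point out that the problem has lacked a canonical algorithm. For trace distance and fidelity, the best measurement at finite $n$ is known in two cases. For pure states it is the coherent state measurement \cite{MP95,Hay98}. For mixed qubits it was found, for fidelity, by Vidal et al.\ \cite{VLPT99} and Bagan et al.\ \cite{BBG06}. The qubit argument uses the fact that squared fidelity is bilinear in suitable coordinates, which is special to $d=2$.

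For mixed states with $d\geq3$, the results we know of are asymptotic. Local asymptotic normality describes optimal estimation as $n\to\infty$ with $d$ fixed \cite{KG09}. Recently, Grootveld et al.\ \cite{GMPW26} proved that a measurement due to Keyl \cite{Key06} has the best large deviation exponent among consistent covariant protocols.

We show that Keyl's measurement is optimal at every finite $n$. It returns a partition $\lambda\vdash n$ and a unitary $U$. A \emph{Keyl algorithm} performs this measurement and outputs $U\beta U^\dagger$, where the diagonal state $\beta$ is chosen, possibly at random, from $\lambda$ alone. Let $\mu_{d,r}$ be the distribution of the reduced state on $\C^d$ of a Haar random pure state in $\C^d\otimes\C^r$ \cite{ZS01}. For $r=d$ this is the Hilbert--Schmidt measure, that is, the uniform distribution on all mixed states. For $r<d$ it is the standard model of a random rank-$r$ state.

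\begin{theorem}[Optimal mixed state tomography]\label{thm:main}
For every tomography algorithm $\alg$ there is a Keyl algorithm $\algK$, using the same number of copies, such that for all $r\geq1$,
\[
\E_{\brho\sim\mu_{d,r}}\ \E_{\widehat{\brho}\sim\algK(\brho)}\D(\brho,\widehat{\brho})\ \leq\ \E_{\brho\sim\mu_{d,r}}\ \E_{\widehat{\brho}\sim\alg(\brho)}\D(\brho,\widehat{\brho}).
\]
This holds simultaneously for all losses of the following two forms.
\begin{enumerate}
\item[(i)] $\D(\rho,\widehat\rho)=\phi(\rho-\widehat\rho)$, where $\phi$ is convex and invariant under unitary conjugation. Examples are the trace distance and all Schatten norms.
\item[(ii)] $\D(\rho,\widehat\rho)=-h(\F(\rho,\widehat\rho))$, where $h:[0,1]\to\R$ is continuous, convex, and nondecreasing. Examples are the Bures distance and $1-\F^k$ for all $k\geq1$.
\end{enumerate}
\end{theorem}

Thus one measurement serves for all of these losses and ranks, and only the classical rule for the eigenvalues changes. Corollary~\ref{cor:risk} gives the best rule and an exact expression for the optimal error.

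\subsection{Projector tomography and worst-case inputs}

The lower bound of \cite{SSW25} is proved for \emph{rank-$r$ projector states} $P/r$. For these states they analyze the Pretty Good Measurement (PGM), which they believed to be optimal but were unable to prove so when $r\geq2$. We confirm this. An algorithm for projector tomography is \emph{proper} if it always outputs a rank-$r$ projector state.

\begin{theorem}[The PGM is optimal]\label{thm:pgm}
Let $\D$ be the trace or Bures distance, and fix any $n,d,r,\varepsilon$. On each rank-$r$ projector state, the PGM achieves $\D\leq\varepsilon$ with probability at least as large as that of any proper algorithm on a Haar random rank-$r$ projector state. In particular, the PGM has the best worst-case success probability of any proper algorithm.
\end{theorem}

This is a special case of a statement about all spectra. Write $M_{[k]}$ for the top-left $k\times k$ corner of a Hermitian matrix $M$. The \emph{Gelfand--Tsetlin pattern} $\GT(M)=(x_{k,i})_{1\leq i\leq k\leq d}$ records the $i$-th largest eigenvalue $x_{k,i}$ of each corner $M_{[k]}$. By interlacing, every entry of $\GT(U^\dagger\rho U)$ is largest when the columns of $U$ are the eigenvectors of $\rho$, sorted by decreasing eigenvalue. The pattern is therefore a fine-grained score for an estimated eigenbasis.

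\begin{theorem}[Stochastic dominance]\label{thm:gt}
Let $\alg$ and $\algK$ be as in Theorem~\ref{thm:main}. Let $\rho$ be any state, and let $\brho$ be a Haar random conjugate of $\rho$. Write the outputs of $\algK(\rho)$ and $\alg(\brho)$ as $\bU'\bbeta'\bU'^\dagger$ and $\bU\bbeta\bU^\dagger$, with eigenvalues in decreasing order. Then
\[
\E f\big(\GT(\bU'^\dagger\rho\,\bU'),\bbeta'\big)\ \geq\ \E f\big(\GT(\bU^\dagger\brho\,\bU),\bbeta\big)
\]
for every bounded Borel function $f(x,\beta)$ which is nondecreasing in each $x_{k,i}$.
\end{theorem}

For example, $\sum_i x_{k,i}$ is the weight of $\rho$ on the estimated top $k$-dimensional subspace. So Keyl's measurement is optimal for principal component analysis, for every spectrum and every confidence level. Likewise, with $\beta_{d+1}=0$,
\[
\|\rho-U\beta U^\dagger\|_2^2=\tr\rho^2+\tr\beta^2-2\sum_{k}(\beta_k-\beta_{k+1})\sum_i x_{k,i}.
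\]
So any worst-case guarantee $\Pr[\|\rho-\widehat{\brho}\|_2\leq\varepsilon]\geq1-\delta$ which is achievable with $n$ copies is achievable with $n$ copies by a Keyl algorithm.

For qubits, the trace distance is a multiple of the Frobenius distance, so Keyl's measurement is optimal in trace distance under every unitarily invariant prior. This fails in higher dimensions, and so Theorem~\ref{thm:main} needs some assumption on the prior.

\begin{theorem}[The prior cannot be arbitrary]\label{thm:counter}
For every $d\geq8$ and all sufficiently large $n$, there is a unitarily invariant prior, supported on at most four spectra, under which no post-processing of Keyl's measurement minimizes the expected trace distance.
\end{theorem}

We do not determine whether Keyl's measurement is optimal for trace distance or fidelity in the worst case over \emph{all} states. We also do not know whether Theorem~\ref{thm:counter} has an analogue for fidelity.

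\subsection{Proof outline}

\paragraph{Step 1: an eigenvector problem.}
As in Holevo's theory of covariant measurements \cite{Hol11}, optimality reduces to finding the top eigenvector of $T=\E[g(\brho)\,\nu_\lambda(\brho)]$. Here $g$ is the gain of a fixed diagonal estimate, and $\nu_\lambda$ is an irreducible representation of $U(d)$. We must show that the highest weight vector is a top eigenvector. For pure states and qubits the weight spaces are one-dimensional, so $T$ is diagonal. In general they are large, and we never compute $T$.

\paragraph{Step 2: raising a top eigenvector.}
A top eigenvector $\psi$ satisfies $\ev{\psi}{E^\dagger[T,E]}\leq0$ for every operator $E$. This is the usual ground state inequality of statistical mechanics \cite{BR97}. We show that a weighted sum of the operators $E^\dagger[T,E]$, taken over raising operators $E$, is positive semidefinite. The top eigenspace is then closed under raising. Positivity comes from circle actions which preserve both the prior and the gain, because averaging over such a circle produces a sum of squares.

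\paragraph{Step 3: finding the circles.}
For Theorem~\ref{thm:gt} we use the circle actions of the Gelfand--Tsetlin integrable system \cite{GS83}. These do not preserve trace distance or fidelity, so Theorem~\ref{thm:main} uses other circles, which change the spectrum of $\rho$ but preserve $\mu_{d,r}$. They handle only the first coordinate for trace distance, and only the last for fidelity. Integrating out that coordinate leaves a loss of the same general kind in dimension $d-1$, and we induct.

\medskip
Extremal properties of highest weight vectors are also the subject of the Lieb--Solovej inequalities \cite{LS14}. The closest result to ours is due to Reuvers \cite{Reu26}, who proves majorization for the channels that add or remove one box of a Young diagram. In our setting such channels correspond to gains which are linear in $\rho$. Our use of plurisubharmonic functions with circular symmetry in Section~\ref{sec:fid} was suggested by the correlation inequality of Barthe and Cordero-Erausquin \cite{BC22}.

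\section{Preliminaries}

We adopt the following notation.
\begin{itemize}
\item Random variables are in \textbf{boldface}. Quantities computed pointwise from a sample are not.
\item $e_1,\dots,e_d$ is the standard basis of $\C^d$. A \emph{phase} is a complex number $\zeta$ with $|\zeta|=1$.
\item A real diagonal matrix $\beta$ is \emph{sorted} if $\beta_1\geq\dots\geq\beta_d$.
\item A function or distribution on Hermitian matrices is \emph{invariant} if unitary conjugation preserves it.
\end{itemize}

\subsection{Representation theory}

The following facts are standard \cite{GW09}. Each partition $\lambda$ with at most $d$ rows labels an irreducible polynomial representation $(\nu_\lambda,V_\lambda^d)$ of $U(d)$, with character $s_\lambda$ and dimension $s_\lambda(1^d)$. It extends multiplicatively to all matrices, and $\nu_\lambda(M^\dagger)=\nu_\lambda(M)^\dagger$. Adding $1$ to all $d$ rows of $\lambda$ multiplies $\nu_\lambda(M)$ by $\det M$. Schur--Weyl duality gives
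\[
\rho^{\otimes n}\cong\bigoplus_{\lambda\vdash n}I_{\dim(\lambda)}\otimes\nu_\lambda(\rho).
\]
We write $\Pi_\lambda$ for the projector onto the $\lambda$ block, so that $\tr\Pi_\lambda=\dim(\lambda)s_\lambda(1^d)$.

Let $\dot\nu_\lambda$ be the derivative of $\nu_\lambda$ at $I$. It is complex-linear, commutes with taking adjoints, and satisfies $\nu_\lambda(e^A)=e^{\dot\nu_\lambda(A)}$. Set $E_{ab}=\dot\nu_\lambda(e_ae_b^\dagger)$. The $E_{ab}$ with $a<b$ are the \emph{raising operators}. Every sufficiently long product of them is zero, and their common kernel is spanned by the unit \emph{highest weight vector} $v_\lambda$.

Let $\Wf$ be the common kernel of the $E_{1b}$ with $b>1$, and let $\Wl$ be the common kernel of the $E_{ad}$ with $a<d$.

\begin{lemma}[Removing a coordinate]\label{lem:peel}\leavevmode
\begin{enumerate}
\item[(i)] Let $\lambda'=(\lambda_2,\dots,\lambda_d)$. Then $\Wf\cong V^{d-1}_{\lambda'}$, with $v_\lambda$ corresponding to $v_{\lambda'}$. If $\rho=ww^\dagger+(0\oplus\rho')$ with $w_1=s>0$, then
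$\ev{\psi}{\nu_\lambda(\rho)}=s^{2\lambda_1}\ev{\psi}{\nu_{\lambda'}(\rho')}$ for all $\psi\in\Wf$.
\item[(ii)] Let $\lambda_d=0$ and $\lambda'=(\lambda_1,\dots,\lambda_{d-1})$. Then $\Wl\cong V^{d-1}_{\lambda'}$, with $v_\lambda$ corresponding to $v_{\lambda'}$, and
$\ev{\psi}{\nu_\lambda(\rho)}=\ev{\psi}{\nu_{\lambda'}(\rho_{[d-1]})}$ for all $\rho\succeq0$ and $\psi\in\Wl$.
\end{enumerate}
\end{lemma}

\begin{proof}
The group $U(1)\times U(d-1)$ preserves $\Wf$. Each irreducible summand of $\Wf$ contains a nonzero vector killed by all raising operators. So there is only one summand, and $c\oplus M$ acts on it as $c^{\lambda_1}\nu_{\lambda'}(M)$. Now
\[
\rho=(I+N)(s^2\oplus\rho')(I+N)^\dagger,\qquad N=(w/s-e_1)e_1^\dagger,
\]
and $\nu_\lambda(I+N^\dagger)=e^{\dot\nu_\lambda(N^\dagger)}$ fixes $\psi$. This proves (i). For (ii), apply the same argument to the block factorization $\rho=(I+N)(\rho_{[d-1]}\oplus c)(I+N)^\dagger$, where $N$ is strictly lower triangular and supported on the last row. It exists when $\rho\succ0$, and the general case follows by continuity.
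\end{proof}

Iterating (i) shows that for lower triangular $L$,
\begin{equation}\label{eq:minors}
\ev{v_\lambda}{\nu_\lambda(LL^\dagger)}=\prod_a|L_{aa}|^{2\lambda_a}.
\end{equation}

\subsection{Random states}

Our inductions use states of arbitrary trace. For $t\geq0$, let $\mu^t_{d,r}$ be the distribution of $\bm G\bm G^\dagger$, where $\bm G$ is uniform on the sphere $\|G\|_2^2=t$ in $\C^{d\times r}$. We allow $r=0$ when $t=0$. Thus $\mu_{d,r}=\mu_{d,r}^1$. For $r\geq d$ and $t>0$, the measure $\mu^t_{d,r}$ has density proportional to $\det(\rho)^{r-d}$ on the positive matrices of trace $t$ \cite{ZS01}. The next lemma is one step of the Bartlett decomposition.

\begin{lemma}\label{lem:bartlett}
Let $d\geq2$ and $t>0$. A sample from $\mu^t_{d,r}$ can be written as $ww^\dagger+(0\oplus\rho')$ with $w=(s,z)$, where almost surely $s>0$ and $z\in\C^{d-1}$ is nonzero. Given $s$ and $\|z\|$, the vector $z$ is uniform on its sphere, and $\rho'$ is independent of $z$ with distribution $\mu^{t'}_{d-1,r-1}$, where $t'=t-\|w\|^2$.
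\end{lemma}

\begin{proof}
Multiply $G$ on the right by a unitary, depending only on its first row, which turns that row into $(s,0,\dots,0)$. Given the first row, the other rows remain jointly uniform on a sphere. Let $w$ be the first column of the result. The remaining columns contribute $0\oplus\rho'$.
\end{proof}

\subsection{Tomography algorithms}

By diagonalizing its estimate, we regard an algorithm as a POVM on $(\C^d)^{\otimes n}$ with outcomes $(U,\beta)$, where $U$ is unitary and $\beta$ is a sorted state. The estimate is $U\beta U^\dagger$.

\begin{definition}[Keyl's measurement]
Measure $\{\Pi_\lambda\}$. On outcome $\lambda$, measure $V_\lambda^d$ with the POVM
\[
s_\lambda(1^d)\cdot\nu_\lambda(U)|v_\lambda\rangle\langle v_\lambda|\nu_\lambda(U)^\dagger\cdot\mathrm dU,
\]
where $\mathrm dU$ is the Haar measure. Return $(\lambda,U)$.
\end{definition}

\begin{definition}[The algorithm $\algK$]
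Let $q_\lambda$ be the distribution of $\beta$ when $\alg$ is run on the state $\Pi_\lambda/\tr\Pi_\lambda$. The algorithm $\algK$ obtains $(\bm\lambda,\bU)$ from Keyl's measurement, draws $\bbeta\sim q_{\bm\lambda}$, and outputs $(\bU,\bbeta)$.
\end{definition}

By invariance of the Haar measure, the distribution of $(\bU^\dagger\rho\,\bU,\bbeta)$ under $\algK$ depends only on the spectrum of $\rho$.

\section{From optimal algorithms to top eigenvectors}

In this section, $\mu$ is a compactly supported invariant distribution on positive semidefinite matrices.

\begin{definition}[Good gains]
For a bounded real function $g$, let $T_\lambda(g,\mu)=\E_{\brho\sim\mu}[g(\brho)\,\nu_\lambda(\brho)]$. We call $g$ \emph{$\mu$-good} if, for every $\lambda$, the vector $v_\lambda$ maximizes $\ev{\psi}{T_\lambda(g,\mu)}$ over unit vectors $\psi$.
\end{definition}

The operators for which $v_\lambda$ is a maximizer form a closed convex cone. We may therefore take limits and nonnegative mixtures freely. If $g$ is invariant, then $T_\lambda(g,\mu)$ is a scalar by Schur's lemma.

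\begin{lemma}\label{lem:reduction}
Let $g(\rho,\beta)$ be bounded and Borel, and suppose $g(\cdot,\beta)$ is $\mu$-good for every sorted state $\beta$. On input $\brho\sim\mu$, the expectation of $g(\bU^\dagger\brho\,\bU,\bbeta)$ is at least as large for $\algK$ as for $\alg$.
\end{lemma}

\begin{proof}
Let $\Lambda_\lambda(\beta)=\ev{v_\lambda}{T_\lambda(g(\cdot,\beta),\mu)}$. For each outcome $(U,\beta)$, invariance and Schur--Weyl duality give
\[
\E[g(U^\dagger\brho U,\beta)\,\brho^{\otimes n}]=U^{\otimes n}\,\E[g(\brho,\beta)\,\brho^{\otimes n}]\,U^{\dagger\otimes n}\preceq\sum_\lambda\Lambda_\lambda(\beta)\,\Pi_\lambda.
\]
Integrating against the POVM of $\alg$ bounds its expected gain by $\sum_\lambda\tr(\Pi_\lambda)\E_{\bbeta\sim q_\lambda}\Lambda_\lambda(\bbeta)$. Integrating the left-hand side against the POVM of $\algK$ gives exactly this value.
\end{proof}

We now give our main tool. Say that $g$ has \emph{rotation gradient} $J=J(\rho)$ if $U\mapsto g(U\rho U^\dagger)$ is Lipschitz uniformly over the support of $\mu$, and for $\mu$-almost every $\rho$,
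\[
\frac{\mathrm d}{\mathrm d\theta}\,g(e^{\theta A}\rho e^{-\theta A})\Big|_{\theta=0}=\tr(AJ)\qquad\text{for all anti-Hermitian }A.
\]

\begin{lemma}[Raising lemma]\label{lem:raise}
Let $g$ have rotation gradient $J$. Let $\mathcal S$ be a set of pairs $a<b$ with constant weights $c_{ab}>0$, and put
\[
Y=\sum_{(a,b)\in\mathcal S}c_{ab}\,J_{ba}\,e_be_a^\dagger.
\]
Suppose there are finitely many triples $(\kappa_j,N_j,\sigma_j)$, jointly distributed with $\brho\sim\mu$, such that $Y=\sum_j\kappa_jN_j$ and the following hold for each $j$.
\begin{enumerate}
\item[(a)] $\kappa_j\geq0$, and $\kappa_jN_j$ is bounded.
\item[(b)] $N_j^2=0$ and $\rho=(I+N_j)\sigma_j(I+N_j)^\dagger$.
\item[(c)] For every phase $\zeta$, the triple $(\kappa_j,\zeta N_j,\sigma_j)$ has the same distribution as $(\kappa_j,N_j,\sigma_j)$.
\end{enumerate}
Then $T=T_\lambda(g,\mu)$ has a top eigenvector which is killed by $E_{ab}$ for all $(a,b)\in\mathcal S$.
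\end{lemma}

\begin{proof}
We drop the subscript $\lambda$. For anti-Hermitian $A$, invariance of $\mu$ gives
\[
\nu(e^{-\theta A})\,T\,\nu(e^{\theta A})=\E[g(e^{\theta A}\brho e^{-\theta A})\,\nu(\brho)].
\]
Differentiating at $\theta=0$ yields $[T,\dot\nu(A)]=\E[\tr(AJ)\,\nu(\brho)]$. Both sides are complex-linear in $A$, so we may take $A=e_ae_b^\dagger$. Hence
\begin{equation}\label{eq:commutator}
\sum_{(a,b)\in\mathcal S}c_{ab}\,E_{ab}^\dagger[T,E_{ab}]=\E[\dot\nu(Y)\,\nu(\brho)]=\sum_j\E[\kappa_j\,\dot\nu(N_j)\,\nu(\brho)].
\end{equation}
Fix $j$ and write $Z=\dot\nu(N_j)$. By (b), $\sigma_j\succeq0$ and $\nu(\rho)=e^{Z}\nu(\sigma_j)e^{Z^\dagger}$. By (c), we may replace $Z$ with $\bm\zeta Z$ for an independent uniform phase $\bm\zeta$. Expanding both exponentials,
\[
\E_{\bm\zeta}\Big[\bm\zeta Z\,e^{\bm\zeta Z}\,\nu(\sigma_j)\,e^{\overline{\bm\zeta}Z^\dagger}\Big]=\sum_{k\geq1}\frac{k}{(k!)^2}\,Z^k\,\nu(\sigma_j)\,(Z^k)^\dagger\succeq0.
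\]
By (a), the operator in \eqref{eq:commutator} is therefore positive semidefinite.

Let $\psi$ be an eigenvector of $T$ for its largest eigenvalue $\Lambda$. Evaluating \eqref{eq:commutator} on $\psi$ gives
\[
\sum_{(a,b)\in\mathcal S}c_{ab}\,\ev{E_{ab}\psi}{(T-\Lambda)}\geq0.
\]
Since $T-\Lambda\preceq0$, every term vanishes, and so $(T-\Lambda)E_{ab}\psi=0$. Thus each $E_{ab}$ with $(a,b)\in\mathcal S$ preserves the top eigenspace. Keep applying these operators to $\psi$ for as long as the result can be made nonzero. The process stops, at the required vector.
\end{proof}

\section{Optimal eigenvectors for every spectrum}

\begin{proposition}\label{prop:gt}
Let $\mu$ be the distribution of a Haar random conjugate of a fixed state. If $f$ is bounded, Borel, and nondecreasing in each coordinate, then $g=f\circ\GT$ is $\mu$-good.
\end{proposition}

\begin{proof}
First suppose that $f$ is smooth and that the state has distinct positive eigenvalues. Then $g$ is Lipschitz on the orbit, by Weyl's inequality. The discriminant of each corner is real-analytic on the connected orbit and is nonzero at diagonal matrices. So almost surely every corner has simple spectrum.

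Fix $j=(k,i)$. Let $x=x_{k,i}>0$, and let $u$ be the corresponding unit eigenvector of $\rho_{[k]}$, padded with zeros. Then
\[
\rho u=xu+y,
\]
where $y$ is supported on the last $d-k$ coordinates. By first-order perturbation theory, the rotation gradient of $x$ is $[\rho,uu^\dagger]=yu^\dagger-uy^\dagger$. Its strictly lower triangular part is $yu^\dagger$. We apply Lemma~\ref{lem:raise} with all pairs $a<b$ and with $c_{ab}=1$. Then $Y=\sum_j\kappa_jN_j$, where
\[
\kappa_j=x\cdot\frac{\partial f}{\partial x_{k,i}},\qquad N_j=\frac{yu^\dagger}{x},\qquad\sigma_j=(I-N_j)\rho(I-N_j)^\dagger.
\]
Condition (a) holds because $f$ is nondecreasing, and (b) holds because $u^\dagger y=0$.

For (c), let $R=R(\rho)=I+(\overline\zeta-1)uu^\dagger$ and consider the map $\rho\mapsto R\rho R^\dagger$. It fixes the corners of size at most $k$ and conjugates each larger corner by a unitary. Hence it fixes $uu^\dagger$, $\GT(\rho)$, and $\kappa_j$. It sends $N_j$ to $RN_jR^\dagger=\zeta N_j$. It sends $\sigma_j$ to $R\sigma_jR^\dagger$, which equals $\sigma_j$ because
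\[
\sigma_ju=(I-N_j)(xu+y)=xu.
\]
Finally, the map preserves $\mu$. To see this, write $\brho=\bm V\brho_0\bm V^\dagger$, where $\brho_0\sim\mu$ and $\bm V$ is an independent Haar random element of $U(k)\oplus I$. The map replaces $\bm V$ with $\bm VR(\brho_0)$, which is again Haar random given $\brho_0$.

By Lemma~\ref{lem:raise}, some top eigenvector is killed by all raising operators. It is a multiple of $v_\lambda$, so $g$ is $\mu$-good.

Mollifying $f$ and taking limits extends the result to continuous $f$, and then to all spectra. The indicator of a closed upward-closed set $\Omega$ is the limit of the nondecreasing functions $\max(0,1-m\cdot\mathrm{dist}(x,\Omega))$ as $m\to\infty$. A Borel upward-closed set is approximated in measure by the upward closures of its compact subsets, and these are closed. Up to an additive constant, a general $f$ is a nonnegative mixture of indicators of such sets.
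\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gt}]
Apply Lemma~\ref{lem:reduction} to $g(\rho,\beta)=f(\GT(\rho),\beta)$, and recall that $\algK$ performs equally well on all conjugates of $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pgm}]
Let $Q$ project onto the first $r$ coordinates. If $\alg$ is proper, then $\algK$ outputs $UQU^\dagger/r$. Only partitions with at most $r$ rows occur. For these, $\nu_\lambda(Q)$ projects onto an irreducible representation of $U(r)$ of dimension $s_\lambda(1^r)$ which contains $v_\lambda$. Multiplying $U$ on the right by a Haar random element of $U(r)\oplus I$ does not change the estimate. By Schur's lemma, it turns the POVM on $V_\lambda^d$ into
\[
\frac{s_\lambda(1^d)}{s_\lambda(1^r)}\cdot\nu_\lambda(UQU^\dagger)\cdot\mathrm dU.
\]
This is the PGM of \cite[Section 6]{SSW25}.

Row $r$ of $\GT(U^\dagger PU/r)$ consists of the numbers $\omega_i^2/r$, where the $\omega_i$ are the cosines of the principal angles between $P$ and $UQU^\dagger$. By Jordan's lemma \cite[Section 2]{SSW25}, $\D_{\mathrm{tr}}=\frac1r\sum_i(1-\omega_i^2)^{1/2}$ and $\F=\frac1r\sum_i\omega_i$. So the indicator of $\D\leq\varepsilon$ is a nondecreasing function of the pattern, and Theorem~\ref{thm:gt} applies.
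\end{proof}

\section{Optimal learning in trace distance}

\begin{lemma}\label{lem:gradient}
Let $\phi$ be a differentiable, convex, invariant function on Hermitian matrices. For each $X$ there is a nondecreasing $h:\R\to\R$ with $\nabla\phi(X)=h(X)$.
\end{lemma}

\begin{proof}
We have $\nabla\phi(UXU^\dagger)=U\nabla\phi(X)U^\dagger$. So $\nabla\phi(X)$ commutes with every unitary commuting with $X$, and hence equals $h(X)$ for some function $h$ on the spectrum of $X$. Let $X'$ be obtained from $X$ by exchanging two eigenvalues $x$ and $x'$. Convexity gives
\[
0\leq\tr\big((\nabla\phi(X)-\nabla\phi(X'))(X-X')\big)=2(h(x)-h(x'))(x-x').
\]
Thus $h$ extends to a nondecreasing function on $\R$.
\end{proof}

\begin{proposition}\label{prop:trace}
Let $\phi$ be a convex invariant function on $d\times d$ Hermitian matrices, and let $\beta$ be sorted. Then $g(\rho)=-\phi(\rho-\beta)$ is $\mu^t_{d,r}$-good for all $r$ and $t$.
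\end{proposition}

\begin{proof}
We induct on $d$. If $d=1$ or $t=0$, then $T=T_\lambda(g,\mu^t_{d,r})$ is a scalar. Otherwise, by taking limits, we may assume that $\beta$ has distinct entries and that $\phi$ is smooth. Indeed, convolution with a radial mollifier preserves convexity and invariance.

\paragraph{Step 1: the rotation gradient.}
Let $X=\rho-\beta$ and $\Phi=\nabla\phi(X)$. Since $\Phi$ commutes with $X$, the rotation gradient is $J=[\Phi,\rho]=[\Phi,\beta]$. Thus $J_{b1}=(\beta_1-\beta_b)\Phi_{b1}$. We use the pairs $(1,b)$ with weights $c_{1b}=1/(\beta_1-\beta_b)$, so that
\[
Y=(I-e_1e_1^\dagger)\,\Phi\,e_1e_1^\dagger.
\]
Write $\rho=ww^\dagger+(0\oplus\rho')$ as in Lemma~\ref{lem:bartlett}. Then $X=ww^\dagger+H$, where $H=(0\oplus\rho')-\beta$. The vector $e_1$ is an eigenvector of $H$ with eigenvalue $\eta_1=-\beta_1$. Complete it to an orthonormal eigenbasis $e_1,u_2,\dots,u_d$, chosen as a function of $\rho'$, with eigenvalues $\eta_j$. Because $\beta$ is sorted and $\rho'\succeq0$,
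\begin{equation}\label{eq:bottom}
X\succeq H\succeq\eta_1I.
\end{equation}
For $j\geq2$ let $z_j=u_j^\dagger w$, which is almost surely nonzero. Then $Y=\sum_j\kappa_jN_j$, where
\[
\kappa_j=\frac{s}{z_j}\,u_j^\dagger\Phi e_1,\qquad N_j=\frac{z_j}{s}\,u_je_1^\dagger,\qquad\sigma_j=(w-z_ju_j)(w-z_ju_j)^\dagger+(0\oplus\rho').
\]

\paragraph{Step 2: the hypotheses of the raising lemma.}
Condition (b) holds because $N_j(w-z_ju_j)=z_ju_j$ and $N_j(0\oplus\rho')=0$.

For (c), replace $z_j$ with $\zeta z_j$. By Lemma~\ref{lem:bartlett}, this preserves the distribution. It fixes $\sigma_j$ and multiplies $N_j$ by $\zeta$. It conjugates $X$, and hence $\Phi$, by the unitary $I+(\zeta-1)u_ju_j^\dagger$, since this unitary commutes with $H$. So $u_j^\dagger\Phi e_1$ is multiplied by $\zeta$, and $\kappa_j$ is unchanged.

For (a), boundedness is clear. Let $v$ be an eigenvector of $X$ with eigenvalue $x$. The equation $(x-H)v=(w^\dagger v)\,w$ gives
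\[
(x-\eta_j)\,u_j^\dagger v=z_j\,w^\dagger v,\qquad(x-\eta_1)\,e_1^\dagger v=s\,w^\dagger v.
\]
Eliminating $w^\dagger v$ and using \eqref{eq:bottom},
\begin{equation}\label{eq:sign}
(x-\eta_j)\cdot\frac{s}{z_j}\,u_j^\dagger vv^\dagger e_1=(x-\eta_1)\,|e_1^\dagger v|^2\geq0.
\end{equation}
Let $X=\sum_ix_iv_iv_i^\dagger$ be a spectral decomposition. By Lemma~\ref{lem:gradient},
\[
\Phi=h(\eta_j)I+\sum_im_i\,(x_i-\eta_j)\,v_iv_i^\dagger\qquad\text{with all }m_i\geq0.
\]
The first term does not contribute to $\kappa_j$, as $u_j^\dagger e_1=0$. By \eqref{eq:sign}, the others contribute nonnegative amounts. So $\kappa_j\geq0$.

\paragraph{Step 3: the induction.}
By Lemma~\ref{lem:raise}, $T$ has a top eigenvector in $\Wf$. Let $\beta'=\diag(\beta_2,\dots,\beta_d)$. For fixed $s$ and $\|z\|$, define
\[
\phi'(X')=\E_{z}\,\phi\big(ww^\dagger+((-\beta_1)\oplus X')\big),\qquad g'(\rho')=-\phi'(\rho'-\beta').
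\]
The function $\phi'$ is convex, and it is invariant because $z$ is uniform on a sphere. For $\psi\in\Wf$, Lemmas~\ref{lem:peel} and~\ref{lem:bartlett} give
\[
\ev{\psi}{T}=\E_{s,\|z\|}\Big[s^{2\lambda_1}\,\ev{\psi}{T_{\lambda'}(g',\mu^{t'}_{d-1,r-1})}\Big].
\]
By the induction hypothesis, $v_\lambda$ maximizes the integrand for every $s$ and $\|z\|$. It is therefore a top eigenvector of $T$.
\end{proof}

Together with Lemma~\ref{lem:reduction}, this proves Theorem~\ref{thm:main}(i).

\section{Optimal learning in fidelity}\label{sec:fid}

If $\rho=GG^\dagger$, then $\F(\rho,\beta)=\|\beta^{1/2}G\|_1$. The induction again requires a larger class of gains.

\begin{definition}[Admissible functions]
A continuous function $f:\C^{d\times r}\to\R$ is \emph{admissible} if it depends only on the singular values of its argument and is plurisubharmonic, that is, subharmonic on every complex line.
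\end{definition}

Convex functions of a matrix which depend only on its singular values are admissible. So is $\log\det(\eta I+M^\dagger M)$ for $\eta>0$: by the Cauchy--Binet formula, it is the logarithm of a sum of squared moduli of polynomials in $M$.

\begin{lemma}\label{lem:extend}
Let $r'\geq r\geq d$. If $f$ is admissible on $\C^{d\times r}$, then the same function of the singular values is admissible on $\C^{d\times r'}$.
\end{lemma}

\begin{proof}
Let $\widetilde f(M)=\max_Vf(MV)$, where $V$ ranges over $r'\times r$ isometries. This is a continuous maximum of plurisubharmonic functions and depends only on singular values, so it is admissible. Write $M=M_0V_0^\dagger$ with $V_0$ such an isometry, so that $M_0$ has the same singular values as $M$. Any $V_0^\dagger V$ has the form $U_1\diag(c)U_2$, with $U_1,U_2$ unitary and all $|c_i|\leq1$. The maximum principle, applied to each $c_i$ in turn, gives $f(MV)\leq f(M_0)$. Equality holds at $V=V_0$, so $\widetilde f(M)=f(M_0)$.
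\end{proof}

\begin{proposition}\label{prop:fid}
Let $f$ be admissible on $\C^{d\times r}$, and let $\beta\succeq0$ be sorted. Then $g(GG^\dagger)=f(\beta^{1/2}G)$ is $\mu^t_{d,r}$-good for all $t$.
\end{proposition}

\begin{proof}
We induct on $d$, the cases $d=1$ and $t=0$ being trivial. Fix $\lambda$ and let $T=T_\lambda(g,\mu^t_{d,r})$.

We first reduce to the case $\lambda_d=0$. Suppose $\lambda_d>0$, so that $\nu_\lambda(\rho)$ has a factor $\det(\rho)^{\lambda_d}$. If $r<d$, then $T=0$. Otherwise we absorb this factor into the density, which replaces $r$ with $r+\lambda_d$ and subtracts $\lambda_d$ from every row of $\lambda$. By Lemma~\ref{lem:extend}, $f$ remains admissible. By mollifying and taking limits, we may also assume that $f$ is smooth and that $\beta$ has distinct positive entries.

\paragraph{Step 1: the rotation gradient.}
Let $M=\beta^{1/2}G$, and define the gradient $\Gamma$ of $f$ at $M$ by $\mathrm df=\mathrm{Re}\tr(\Gamma^\dagger\mathrm dM)$. Since $f(UM)=f(M)$ for all unitaries $U$, the matrix $H=\Gamma M^\dagger$ is Hermitian. For anti-Hermitian $A$, the derivative of $f(\beta^{1/2}e^{\theta A}G)$ at $\theta=0$ is $\mathrm{Re}\tr(A\beta^{-1/2}H\beta^{1/2})$. Hence
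\[
J=\tfrac12\big(\beta^{-1/2}H\beta^{1/2}-\beta^{1/2}H\beta^{-1/2}\big),\qquad J_{da}=\frac{\beta_a-\beta_d}{2\sqrt{\beta_a\beta_d}}\,H_{da}.
\]
We use the pairs $(a,d)$ with weights $c_{ad}=2\beta_a\sqrt{\beta_d}/(\beta_a-\beta_d)$. Let $M_0$ be $M$ with its last row set to zero. Then
\[
Y=e_de_d^\dagger\,\Gamma M_0^\dagger\,\beta^{1/2}.
\]
Choose a singular value decomposition $M_0=\sum_js_jp_jq_j^\dagger$ with all $s_j>0$, as a function of $M_0$. Note that $p_j^\dagger e_d=0$. Let $z_j=e_d^\dagger Gq_j$, which is almost surely nonzero, and let $G_j=G-z_je_dq_j^\dagger$. Then $Y=\sum_j\kappa_jN_j$, where
\[
\kappa_j=\frac{s_j^2}{z_j}\,e_d^\dagger\Gamma q_j,\qquad N_j=\frac{z_j}{s_j}\,e_dp_j^\dagger\beta^{1/2},\qquad\sigma_j=G_jG_j^\dagger.
\]

\paragraph{Step 2: the hypotheses of the raising lemma.}
We have $N_je_d=0$. So $N_j^2=0$ and $N_jG_j=N_jG=z_je_dq_j^\dagger$. Thus $G=(I+N_j)G_j$, which gives (b).

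Now hold $G_j$ fixed and regard $f(M)$ as a function of $z_j\in\C$. It is smooth and subharmonic, with gradient $\sqrt{\beta_d}\,e_d^\dagger\Gamma q_j$. It is also radial, because replacing $z_j$ with $\zeta z_j$ replaces $M$ with
\[
\big(I+(\overline\zeta-1)p_jp_j^\dagger\big)\,M\,\big(I+(\zeta-1)q_jq_j^\dagger\big).
\]
A radial subharmonic function on $\C$ is nondecreasing in the radius. Its gradient is therefore $z_j$ times a nonnegative function of $|z_j|$. So $\kappa_j$ is nonnegative and does not depend on the phase of $z_j$. Since $\kappa_jN_j$ is bounded, (a) holds. Given the other rows, the last row of $G$ is uniform on a sphere, so (c) holds too.

\paragraph{Step 3: the induction.}
By Lemma~\ref{lem:raise}, $T$ has a top eigenvector in $\Wl$. Let $G'$ consist of the first $d-1$ rows of $G$, and let $y$ be the last row. Given $\|y\|$, these are independent and uniform on spheres. Define
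\[
f'(M')=\E_{y}\,f\begin{pmatrix}M'\\ \sqrt{\beta_d}\,y\end{pmatrix},\qquad g'(G'G'^\dagger)=f'\big(\beta_{[d-1]}^{1/2}G'\big).
\]
The function $f'$ is plurisubharmonic and is unchanged by unitaries acting on either side, so it is admissible. For $\psi\in\Wl$, Lemma~\ref{lem:peel} gives
\[
\ev{\psi}{T}=\E_{\|y\|}\ev{\psi}{T_{\lambda'}(g',\mu^{t-\|y\|^2}_{d-1,r})}.
\]
By the induction hypothesis, $v_\lambda$ maximizes this.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The function $h$ is a uniform limit of its piecewise linear interpolants. Each of these extends to a convex nondecreasing function $\widetilde h$ on $[0,\infty)$. Then $\widetilde h(\|M\|_1)$ is convex in $M$, hence admissible. Apply Proposition~\ref{prop:fid} and Lemma~\ref{lem:reduction}.
\end{proof}

\subsection{The optimal error}

For $\lambda$ with at most $\min(d,r)$ rows, let $\bm L_\lambda$ be a lower triangular $d\times\min(d,r)$ matrix with independent entries. Below the diagonal these are standard complex Gaussians. The $a$-th diagonal entry is the square root of a $\mathrm{Gamma}(\lambda_a+r-a+1,1)$ variable.

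\begin{corollary}\label{cor:risk}
For any loss $\D$ in Theorem~\ref{thm:main}, the least expected error achievable from $n$ copies of $\brho\sim\mu_{d,r}$ is
\[
\sum_{\lambda\vdash n}\frac{s_\lambda(1^d)\,s_\lambda(1^r)}{\binom{n+rd-1}{n}}\cdot\min_\beta\ \E\,\D\bigg(\frac{\bm L_\lambda\bm L_\lambda^\dagger}{\|\bm L_\lambda\|_2^2},\ \beta\bigg),
\]
where $\beta$ ranges over sorted states. It is attained by the Keyl algorithm which uses a minimizing $\beta$ for each $\lambda$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, we need only optimize over Keyl algorithms. The average of $n$ copies of a Haar random vector in $\C^d\otimes\C^r$ is maximally mixed on $\mathrm{Sym}^n(\C^d\otimes\C^r)\cong\bigoplus_\lambda V_\lambda^d\otimes V_\lambda^r$. So the first factor is the probability of $\lambda$.

Given $\lambda$, the distribution of $\bU^\dagger\brho\,\bU$ is $\mu_{d,r}$ reweighted by $\ev{v_\lambda}{\nu_\lambda(\rho)}$. Iterating the proof of Lemma~\ref{lem:bartlett} on a Gaussian matrix shows that $\bm L_0\bm L_0^\dagger/\|\bm L_0\|_2^2$ has distribution $\mu_{d,r}$ and is independent of $\|\bm L_0\|_2$. By \eqref{eq:minors} and homogeneity, the reweighting turns $\bm L_0$ into $\bm L_\lambda$.
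\end{proof}

For $\D_{\mathrm{tr}}$, $1-\F$, and $1-\F^2$, each minimization is a convex program in $d$ variables.

\subsection{Projector tomography with arbitrary outputs}

Theorem~\ref{thm:pgm} concerns proper algorithms. For expected fidelity we can also allow arbitrary estimates.

\begin{corollary}
On every rank-$r$ projector state, the expected fidelity of $\algK$ is at least the worst-case expected fidelity of $\alg$ over such states.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:reduction}, it suffices to show that $\F(\cdot,\beta)$ is good for Haar random projector states. Let $GG^\dagger\sim\mu_{d,r}$, and put $V=G(G^\dagger G)^{-1/2}$ and $P=VV^\dagger$. Then $P$ is Haar random, and Schur's lemma shows that $\E[\nu_\lambda(GG^\dagger)\mid P]$ is a fixed positive multiple of $\nu_\lambda(P/r)$. So we need only show that $GG^\dagger\mapsto\F(P/r,\beta)$ is $\mu_{d,r}$-good. We have
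\[
\sqrt r\cdot\F(P/r,\beta)=\tr\sqrt{V^\dagger\beta V}=\frac1{2\pi}\int_0^\infty\log\det\big(V^\dagger(I+\tau\beta)V\big)\,\tau^{-3/2}\,\mathrm d\tau.
\]
The logarithm is the bounded limit, as $\eta\to0$, of
\[
\log\det\big(\eta I+G^\dagger(I+\tau\beta)G\big)-\log\det\big(\eta I+G^\dagger G\big).
\]
The first term is good by Proposition~\ref{prop:fid}, applied to $I+\tau\beta$. The second is invariant.
\end{proof}

\section{A prior for which Keyl's measurement is not optimal}

We now prove Theorem~\ref{thm:counter}. We build a prior under which the problem in one block reduces to one about the adjoint representation, where a zero weight vector wins. Reuvers \cite[Remark 2.3]{Reu26} observed a related phenomenon for a mixture of covariant channels.

Let $d=m+1$ with $m\geq7$, and let $\lambda=(n-m,2,1,\dots,1,0)$. All asymptotics are as $n\to\infty$. By Lemma~\ref{lem:peel}, we may identify $\Wf$ with the traceless $m\times m$ matrices, with the action $\nu_{\lambda'}(M)\psi=\det(M)\,M\psi M^{-1}$. For a unit vector $\psi\in\Wf$, define
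\[
C_\psi=\psi\psi^\dagger-\psi^\dagger\psi,\qquad B_\psi=\psi\psi^\dagger+\psi^\dagger\psi-\tfrac2mI.
\]
We compare $v_\lambda=e_1e_m^\dagger$ with $\psi^\star=\diag(m-1,-1,\dots,-1)/\sqrt{m(m-1)}$. Direct calculation gives
\begin{equation}\label{eq:factor2}
\|B_{v_\lambda}\|_\infty=1-\tfrac2m,\qquad(B_{\psi^\star})_{11}=2\big(1-\tfrac2m\big).
\end{equation}

\paragraph{Step 1: reduction to a derivative.}
For a full-rank spectrum $\alpha$, let $\E_{\alpha,\psi}$ denote expectation over the states with spectrum $\alpha$, with density proportional to $\ev{\psi}{\nu_\lambda(\rho)}$. Let $R_\alpha(\psi,\sigma)=\E_{\alpha,\psi}\|\brho-\sigma\|_1$. Given weights $q_\alpha\geq0$, put $R=\sum_\alpha q_\alpha R_\alpha$, and take the invariant prior which gives $\alpha$ probability proportional to $q_\alpha/s_\lambda(\alpha)$.

Suppose that on outcome $\lambda$ we use $\psi$ in place of $v_\lambda$ in Keyl's measurement and output $U\sigma U^\dagger$. The conditional error is then a fixed multiple of $R(\psi,\sigma)$. On the same scale, any post-processing of Keyl's measurement has conditional error at least $\min_\sigma R(v_\lambda,\sigma)$. The other blocks can be left alone, so it suffices to find a state $\sigma$ for which $R(\psi^\star,\sigma)$ is below this minimum.

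Let $\beta=\frac1{2d}I+\frac12e_1e_1^\dagger$. It commutes with $U(1)\times U(m)$, so by Schur's lemma $R(\psi,\beta)$ is the same for all unit $\psi\in\Wf$. We will arrange that $\beta$ minimizes $R(v_\lambda,\cdot)$ but not $R(\psi^\star,\cdot)$.

Each $R(\psi,\cdot)$ is convex and is unchanged under conjugation by $\zeta\oplus I$. So we need only consider the block diagonal directions $\Delta=(-\tr\delta)\oplus\delta$, where $\delta$ is an $m\times m$ Hermitian matrix. Let $S=\sgn(\rho-\beta)$, and let $K$ project onto the kernel of $\rho-\beta$. The one-sided derivative of $R_\alpha(\psi,\cdot)$ at $\beta$ in the direction $\Delta$ is
\begin{equation}\label{eq:derivative}
\partial R_\alpha(\psi;\delta)=\E_{\alpha,\psi}\big[-\tr(\Delta S)+\|K\Delta K\|_1\big].
\end{equation}

Call $\alpha$ \emph{regular} if $\rho-\beta$ is invertible for some $\rho$ with spectrum $\alpha$. By analyticity, $K=0$ almost surely in that case. Let $S'$ be the lower $m\times m$ block of $S$. The matrix $\E_{\alpha,\psi}[S'-S_{11}I]$ is sesquilinear in $\psi$ and $U(m)$-equivariant. By the first fundamental theorem of invariant theory \cite{GW09}, it is a linear combination of $\psi\psi^\dagger$, $\psi^\dagger\psi$, and $I$. So there is a unique $\xi(\alpha)\in\R^3$, independent of $\psi$, with
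\begin{equation}\label{eq:xi}
\partial R_\alpha(\psi;\delta)=-\tr\big(\delta\cdot\E_{\alpha,\psi}[S'-S_{11}I]\big)=-\tr\big(\delta\,(\xi_1I+\xi_2C_\psi+\xi_3B_\psi)\big).
\end{equation}

\paragraph{Step 2: a moment calculation.}
For a unit vector $u\in\C^m$ and $\tau\geq0$, let $\omega(\tau,u)=\ev{\psi}{\nu_{\lambda'}(I+\tau uu^\dagger)}$. Expanding,
\[
\omega(\tau,u)=1+\tau+\tau(1+\tau)\,u^\dagger\psi\psi^\dagger u-\tau\,u^\dagger\psi^\dagger\psi u-\tau^2|u^\dagger\psi u|^2.
\]
For Haar random $\bm u$, the standard moment formulas give $\E\omega(\tau,\bm u)=1+\tau+\tau^2/(m+1)$. They also show that the traceless part of $\E[\omega(\tau,\bm u)\,\bm u\bm u^\dagger]$ is
\begin{equation}\label{eq:moment}
\frac1{m(m+1)}\Big(\big(\tau+\tfrac{\tau^2}2\big)C_\psi+\frac{m\tau^2}{2(m+2)}B_\psi\Big).
\end{equation}

\paragraph{Step 3: four spectra.}
For $0<c<1$, let $\alpha_c$ be the spectrum of $\rho=bI+cww^\dagger$, where $b=(1-c)/d$ and $w=(\sqrt{1-p},\sqrt p\,u)$ is a unit vector. Set $\gamma=(b+c)/c>1$. Then $\rho_{11}=c(\gamma-p)$, and the Schur complement of this entry is $b(I+\tau uu^\dagger)$ with $\tau=p/(\gamma-p)$. By Lemma~\ref{lem:peel}, under $\E_{\alpha_c,\psi}$ the pair $(p,u)$ has density proportional to
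\[
p^{m-1}(1-p/\gamma)^{n-m}\,\omega(\tau,u),\qquad 0\leq p\leq1.
\]
Hence $np/\gamma$ converges to a $\mathrm{Gamma}(m,1)$ variable with all its moments, and $u$ becomes uniform. In particular, $\E p^2\sim\gamma^2m(m+1)/n^2$.

\begin{itemize}
\item \emph{The spectrum $\alpha_{1/2}$.} Here $K=0\oplus(I-uu^\dagger)$ and $S=(ww^\dagger-e_1e_1^\dagger)/\sqrt p$. The diagonal blocks of $S$ are $O(\sqrt p)$. For Haar random $\bm u$,
\[
\E\big[(I-\bm u\bm u^\dagger)\,\delta\,(I-\bm u\bm u^\dagger)\big]=\big(1-\tfrac2m\big)\delta+\frac{\delta+\tr(\delta)I}{m(m+1)},
\]
which has trace norm at least $(1-\frac3m)\|\delta\|_1\geq\frac47\|\delta\|_1$. By \eqref{eq:derivative} and Jensen's inequality, uniformly in $\delta$ and $\psi$,
\begin{equation}\label{eq:penalty}
\big(\tfrac47-o(1)\big)\|\delta\|_1\leq\partial R_{\alpha_{1/2}}(\psi;\delta)\leq\big(1+o(1)\big)\|\delta\|_1.
\end{equation}

\item \emph{Two spectra $\alpha_c$ with $c\neq\frac12$.} At $p=0$ we have $\rho-\beta=(c-\frac12)(e_1e_1^\dagger-I/d)$, so $\alpha_c$ is regular. Let $\pm$ be the sign of $c-\frac12$. For small $p$ we have $S=\pm(2yy^\dagger-I)$, where $y$ is the unit eigenvector of $\rho-\beta$ near $e_1$. It lies in the span of $e_1$ and $u$, and first-order perturbation theory gives $|u^\dagger y|^2=c^2p/(c-\frac12)^2+O(p^2)$. Thus
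\[
S'-S_{11}I=\pm\Big((-2+O(p))\,I+\Big(\frac{2c^2p}{(c-\frac12)^2}+O(p^2)\Big)uu^\dagger\Big).
\]
The two coefficients depend only on $p$ and are bounded, so this holds for all $p\in[0,1]$. By \eqref{eq:moment},
\[
\xi(\alpha_c)=\pm\Big(-2+o(1),\ \frac{k_c+o(1)}{n^2},\ O(n^{-3})\Big),\qquad k_c=\frac{2c^2\gamma}{(c-\frac12)^2}.
\]
Take $c_+=\frac34$, and fix $c_-<\frac12$ so close to $\frac12$ that $k_{c_-}>k_{c_+}$. Cancelling the first coordinates, we obtain a nonnegative combination of $\xi(\alpha_{c_+})$ and $\xi(\alpha_{c_-})$ equal to $(0,-1,o(1))$.

\item \emph{The spectrum $\alpha_*=(\frac23,\frac2{3d},\frac1{3d},\dots,\frac1{3d})$.} By Lemma~\ref{lem:peel}, the density contains the factor $\rho_{11}^{n-m}$. So the distribution converges to that of $\frac23\oplus\frac1{3d}(I+uu^\dagger)$, where $u$ has density proportional to $\omega(1,u)$. At these states $\rho-\beta$ is invertible and $S=1\oplus(2uu^\dagger-I)$. So $\alpha_*$ is regular. By \eqref{eq:moment}, $\xi(\alpha_*)$ converges to a vector whose second and third coordinates are positive.
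\end{itemize}

\paragraph{Step 4: choosing the weights.}
Start from $\xi(\alpha_*)$, and cancel its first coordinate by adding a bounded nonnegative multiple of $\xi(\alpha_{c_+})$ or $\xi(\alpha_{c_-})$. This changes the other coordinates by $o(1)$. Then cancel the second coordinate by adding a bounded positive multiple of $(0,-1,o(1))$. For large $n$, the third coordinate remains positive. After rescaling, we have nonnegative weights on the three regular spectra such that
\[
\sum_\alpha q_\alpha\,\xi(\alpha)=(0,0,\theta),\qquad\theta=0.55/\big(1-\tfrac2m\big).
\]
Give $\alpha_{1/2}$ weight $1$. By \eqref{eq:xi},
\[
\partial R(\psi;\delta)=\partial R_{\alpha_{1/2}}(\psi;\delta)-\theta\tr(\delta B_\psi).
\]
For large $n$, \eqref{eq:factor2} and \eqref{eq:penalty} now give
\[
\partial R(v_\lambda;\delta)\geq\big(\tfrac47-0.55-o(1)\big)\|\delta\|_1\geq0\ \text{ for all }\delta,\qquad\partial R(\psi^\star;e_1e_1^\dagger)\leq1+o(1)-1.1<0.
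\]
By convexity, $\beta$ minimizes $R(v_\lambda,\cdot)$. Since $\beta$ has full rank, a small step in the direction $\delta=e_1e_1^\dagger$ gives a state $\sigma$ with $R(\psi^\star,\sigma)<R(\psi^\star,\beta)=R(v_\lambda,\beta)$. This proves Theorem~\ref{thm:counter}.\qed

\end{document}
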